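# The Worst-Case Loss of Identical Quantizers at a Given Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Papamarcou proved that, in Bayes testing with $n$ i.i.d. sensors and $m$-ary messages, identical quantizers increase the error probability by at most a constant factor, provided the two hypotheses are mutually absolutely continuous. We show that this condition cannot be removed. For every $m\ge2$, every nondegenerate prior and every error exponent $0<\rho<\infty$, we construct a fixed pair of hypotheses, violating the condition at a single point, for which the ratio of the optimal error probability to the best identical-quantizer error probability is $O((\log^2 n)/n)$ along a subsequence. For binary messages we prove a matching converse: the infimum of the ratio over all pairs with exponent $\rho$ is asymptotic to $e(e^\rho-1)^{-1}(\log^2n)/n$. For $m\ge3$, the example is within a factor $O(\log^2n)$ of the worst case.

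**Index Terms**—Distributed detection, identical quantizers, Bayes error, Chernoff exponent, absolute continuity.

## I. INTRODUCTION

In a parallel detection system, $n$ sensors make i.i.d. observations whose law is $P$ under $H_0$ and $Q$ under $H_1$. Each sensor reports one of $m$ messages, and a fusion center chooses a hypothesis. Let $\gamma_n^*$ be the least Bayes error probability of such a system, and let $\gamma_n^\diamond$ be the least one when all sensors use the same quantizer.

Tsitsiklis [1] showed that $\gamma_n^*$ can be smaller than $\gamma_n^\diamond$, but that under a moment condition both have the same error exponent $\rho_m$. Chen and Papamarcou [2, Theorem 5] removed the moment condition and proved much more. If $P$ and $Q$ are mutually absolutely continuous, then

$$\liminf_{n\to\infty}\gamma_n^*/\gamma_n^\diamond>0. \tag{1.1}$$

Later work treats Neyman–Pearson testing [3], the maximum loss from identical decisions through optimization over ROC curves [4], and optimal symmetric policies under the error-exponent criterion [5]. To our knowledge, no fixed pair violating (1.1) was known.

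Two remarks in [2] motivate this paper. Section II-A of [2] suggests that the analysis can be adapted to hypotheses that are not mutually absolutely continuous. Section VI asks for an explicit lower bound on the ratio.

We find that (1.1) does extend to many such hypotheses, but not to all. For every $m\ge2$, every $0<\rho<\infty$ and every nondegenerate prior, Theorem 1 gives a pair with $\rho_m=\rho$ such that

$$\frac{\gamma_n^*}{\gamma_n^\diamond}\le\frac{e+o(1)}{e^\rho-1}\cdot\frac{\log^2n}{n} \tag{1.2}$$

along a subsequence. For $m=2$, Theorem 2 shows that the right side of (1.2), including its constant, is also a lower bound for every pair with exponent $\rho$.

The example amplifies the lattice effect of [2, Appendix B]. Two quantizers raise alarms of slightly different reliability. With the first, $k$ alarms fall just short of the fusion threshold. With the second, $k-1$ alarms do. If a small fraction of the sensors use the second quantizer, then $k$ alarms usually include a more reliable one and cross the threshold. Needing one alarm fewer reduces the miss probability by a factor of order $n/k$. The best choice of $k$ turns out to be $\log^2n$.

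Section II contains background material, and Section III gives the example. Section IV prepares the converse, which is proved in Section V. The Appendix proves the extension of (1.1).

## II. GENERAL BACKGROUND

### A. Observational Model

The laws $P,Q$ are arbitrary. The prior probability of $H_0$ is $\pi\in(0,1)$, and $\pi_0=\pi\wedge(1-\pi)$. A quantizer is a kernel $g(u|y)$ with $m$ outputs, and its output laws are $P_g,Q_g$. Sensors randomize independently, and the fusion center sees only the messages. We also write $P,Q$ for the joint laws of the messages, so that the Bayes error probability of a system is

$$\gamma=\sum_{\mathbf u}\,[\pi P(\mathbf u)]\wedge[(1-\pi)Q(\mathbf u)]. \tag{2.1}$$

### B. Chernoff Exponents

For $0<s<1$, put

$$\Phi_g(s)=\sum_uP_g(u)^sQ_g(u)^{1-s},\qquad \rho_m=-\log\inf_{g,s}\Phi_g(s).$$

The quantity $\Phi_g(s)$ is concave in $g$, and it does not decrease when the message passes through a channel. Both $\Phi_g(s)$ and (2.1) are nondecreasing in the masses of the measures involved. The Chernoff bound gives

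$$\gamma_n^\diamond\le e^{-n\rho_m}. \tag{2.2}$$

*Notation:* Logarithms are natural. Given $0<\rho<\infty$, we write

$$\kappa=e^\rho-1,\qquad \ell=\log n,\qquad F(K)=(\kappa n)^K/K!.$$

In asymptotic arguments, $n$ is sufficiently large. Positive constants $c,C$ and all error terms depend only on $m,\rho,\pi$, except in Lemma 2 and the Appendix, where they also depend on the given pair.

### C. An Inequality for Tilted Distributions

We combine exponential tilting, as in [6] and [2], with the Efron–Stein inequality [7, Theorem 3.1]. The latter states that

$$\operatorname{Var}\phi(U)\le\tfrac12\sum_iE[\phi(U)-\phi(U^{(i)})]^2,$$

where $U$ has independent coordinates and $U^{(i)}$ is obtained by resampling the $i$th one.

Let sensor $i$ have message laws $P_i,Q_i$, log-likelihood ratio $X_i=\log(P_i/Q_i)$ and function $\Phi_i$. Define

$$M(s)=\prod_i\Phi_i(s),\qquad R_s=P^sQ^{1-s}/M(s).$$

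Let $A=\{\pi P\ge(1-\pi)Q\}$ be the acceptance region of $H_0$, and put $I_i=R_s(U\in A,\ U^{(i)}\notin A)$.

**Lemma 1:** Suppose $\Phi_i(s)\ge e^{-\rho}$ for all $i$ and $s$. Then

$$\gamma\ge\pi_0e^{-(n+1)\rho}/(4n). \tag{2.3}$$

If also all message probabilities are positive and $\gamma<\pi_0/2$, there is an $s\in(0,1)$ for which

$$R_s(A)=\tfrac12,\qquad I_i\le\frac{e^\rho\gamma}{\pi_0M(s)},\qquad M(s)\le\frac{4e^\rho n\gamma}{\pi_0}. \tag{2.4}$$

*Proof:* Under the additional hypotheses, $R_0(A)=Q(A)<1/2<P(A)=R_1(A)$. Choose $s$ with $R_s(A)=1/2$. Writing $v$ for the messages other than the $i$th, we have

$$M(s)\Phi_i(s)I_i=\sum_{(v,u)\in A,\ (v,u')\notin A}[P(v,u')P_i(u)]^s[Q(v,u)Q_i(u')]^{1-s}.$$

By Hölder's inequality this is at most $P(A^c)^sQ(A)^{1-s}\le\gamma/\pi_0$. Efron–Stein gives $\sum_iI_i\ge1/4$. This proves (2.4), and hence (2.3).

If $\gamma\ge\pi_0/2$, then (2.3) is trivial. Zero probabilities are handled by replacing each message by a uniform one with probability $\epsilon$ and letting $\epsilon\to0$. ∎

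Together with (2.2), the lemma gives a baseline valid for all $m$:

$$\gamma_n^*/\gamma_n^\diamond\ge\pi_0e^{-\rho_m}/(4n). \tag{2.5}$$

## III. THE ABSOLUTE CONTINUITY ASSUMPTION

Consider the singular parts of $P$ with respect to $Q$ and of $Q$ with respect to $P$. Let $q<1$ be the larger of their masses. Reserving one message for a singular part shows that $\rho_m\ge-\log(1-q)$. When this inequality is strict, the central limit method of [2] still applies, as the Appendix shows.

**Proposition 1:** If $\rho_m>-\log(1-q)$, then (1.1) holds.

Any counterexample must therefore have equality.

**Theorem 1:** Fix $m\ge2$, $0<\rho<\infty$ and $\pi\in(0,1)$. There are laws $P,Q$ on a countable set, with $Q$ positive everywhere and $P$ positive except at one point, such that $\rho_m=\rho$ and

$$\liminf_{n\to\infty}\frac{n}{\log^2n}\cdot\frac{\gamma_n^*}{\gamma_n^\diamond}\le\frac{e}{e^\rho-1}.$$

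The pair will be a limit of finite models. A *model* consists of positive pmfs $P,W$ on a finite set $\mathcal Y$ and an extra point $\star$, with

$$P(\star)=0,\qquad Q=e^{-\rho}(W+\kappa\delta_\star).$$

It is *admissible* if $W/P$ takes at least $m-1$ values and, for some $c_0>0$,

$$\log\Phi_g(s)\ge-\rho+c_0s\quad\text{for all }g\text{ and }s. \tag{3.1}$$

By concavity, it suffices to check (3.1) for the finitely many deterministic $g$. Admissible models exist, because $W\le e^{\rho/2}P$ implies (3.1) with $c_0=\rho/2$.

Let $J_j(W,P)$ be the maximum of $D(W_g\|P_g)$ over $j$-ary quantizers of $\mathcal Y$. By convexity, a deterministic quantizer attains it. If $g$ reserves a message for $\star$, then $\log\Phi_g$ is convex, with value $-\rho$ and slope $\rho-D(W_g\|P_g)$ at $0+$. An admissible model therefore has $\rho_m=\rho$ and $J_{m-1}(W,P)\le\rho-c_0$.

**Lemma 2:** Fix an admissible model. For every large $n$, one can add at most three points, multiplying the old masses by $1-o(1)$, to obtain an admissible model with

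$$\gamma_n^\diamond\ge(1-o(1))(1-\pi)e^{-n\rho}, \tag{3.2}$$

$$\gamma_n^*\le(e+o(1))(1-\pi)e^{-n\rho}\,\frac{\ell^2}{\kappa n}. \tag{3.3}$$

*Proof:*

*Step 1. Reducing the Slope:* We first construct a model $(P_1,W_1)$ on a set $\mathcal Y_1$ such that

$$J_{m-1}(W_1,P_1)=\rho-\mu,\qquad \min_{\mathcal Y_1} P_1\ge\exp(-Cn^{0.1}). \tag{3.4}$$

If $m=2$, keep the given model and put $\mu=\rho$.

If $m\ge3$, put $\mu=n^{-0.1}$. Add a point $z$ with $W_1(z)=n^{-0.1}$ and $P_1(z)=p$, and rescale the old masses. At $p=\exp(-n^{0.05})$ we have $J_{m-1}\le\rho-c_0+o(1)$, while $J_{m-1}\to\infty$ as $p\to0$. An intermediate $p$ gives the equality in (3.4). Isolating $z$ shows that $n^{-0.1}\log(1/p)\le\rho+\log2$, which gives the inequality.

From now on, $J_j$ means $J_j(W_1,P_1)$. For $m\ge3$ we also have

$$J_{m-2}\le\rho-c. \tag{3.5}$$

Indeed, any partition into $m-2$ cells has a cell containing two old points with different likelihood ratios. One of these ratios differs from that of the cell by a factor bounded away from one. Giving that point its own cell raises the divergence by at least $c$, by Pinsker's inequality.

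Next we show that this model satisfies

$$\log\Phi_g(s)\ge-\rho+n^{-0.1}s. \tag{3.6}$$

For $m=2$ this follows from (3.1). Let $m\ge3$ and let $g$ be deterministic. If $g$ isolates $\star$, use convexity and (3.4). Otherwise, monotonicity in the masses gives $\log\Phi_g(s)\ge-\rho+c_0s-2n^{-0.1}$, which suffices for $s\ge4n^{-0.1}/c_0$. For smaller $s$, use

$$\Phi_g(s)\ge\sum_yQ(y)P_g(g(y))^s.$$

The points of $\mathcal Y$ contribute $e^{-\rho}-o(1)$, and by (3.4) the point $\star$ contributes at least $c$. This proves (3.6).

*Step 2. Two Rare Points:* Let $k=\lceil\ell^2\rceil$ and $w_0=1$. For $K\in\{k-1,k\}$, put

$$a_K=\exp\{-(n\mu-n^{0.7})/K\},\qquad w_K=F(K)^{-1/n}.$$

Add points $y_{k-1},y_k$ with $P$-masses $a_{k-1},a_k$ and $W$-masses $1-w_{k-1}$, $w_{k-1}-w_k$. Rescale $P_1$ and $W_1$ accordingly. From now on, $P,W,Q$ refer to this final model. Since $1-w_k=O(\ell^3/n)$, (3.6) yields

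$$\log\Phi_g(s)\ge-\rho+n^{-0.1}s-C\ell^3/n. \tag{3.7}$$

*Step 3. Identical Quantizers:* Fix any quantizer $g$. We prove the bound (3.2) for the system using $g$ throughout. For deterministic $g$ we also verify (3.1), with a new $c_0$ that may depend on $n$.

Call a message $u$ *common* if $g(u|y)\ge n^{-2}$ for some $y\in\mathcal Y_1$, and *rare* otherwise. There are $j\ge1$ common messages, each with $P_g(u)\ge\exp(-Cn^{0.1})$.

Let $\nu$ be any pmf on the common messages within total variation $O(\ell^3/n)$ of $(W_1)_g$. Then

$$D(\nu\|P_g)\le J_j+n^{-0.8},\qquad E_\nu\log^2(\nu/P_g)=O(n^{0.2}). \tag{3.8}$$

The second bound follows from the lower bound on $P_g$. For the first, let $\tilde g(\cdot|y)$ be $g(\cdot|y)$ conditioned on a common message, for $y\in\mathcal Y_1$. Then $P_g\ge(1-O(n^{-2}))(P_1)_{\tilde g}$. Replacing $\nu$ by $(W_1)_{\tilde g}$ changes the divergence by $O(n^{0.1}\ell^3/n)$, and the bound follows.

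*Case A: No rare message.* For $s\le cn^{-0.1}$ we have $\Phi_g(s)\ge\exp(-Csn^{0.1})\ge e^{-\rho/2}$. With (3.7), this gives $\log\Phi_g(s)\ge-\rho+cn^{-0.2}$ for all $s$. Thus (3.1) holds. Lemma 1, applied with exponent $\rho-cn^{-0.2}$, gives (3.2).

*Case B: Exactly one rare message $u_0$.* Put $w=1\wedge e^\rho(1-Q_g(u_0))$. By discarding only mass that comes from $\star$, choose a pmf $\nu$ on the common messages with $W_g\le w\nu\le e^\rho Q_g$ there. Then (3.8) applies.

If $w=1$, put $K=0$. Otherwise let $K$ be the largest of $k-1,k$ with $g(u_0|y_K)\ge n^{-2}$, or $K=0$ if neither qualifies. In all cases $w\ge(1-n^{-2})w_K$. If $K>0$, then

$$Q_g(u_0)\ge e^{-\rho}\kappa,\qquad P_g(u_0)\ge a_K/n^2.$$

Let $Q'=e^{-\rho}(w\nu+\kappa\delta_{u_0})$, omitting the last term if $K=0$. Then $Q'\le Q_g$. The sequences with exactly $K$ rare messages have $(Q')^n$-mass

$$e^{-n\rho}\binom nK\kappa^Kw^{n-K}\ge(1-o(1))e^{-n\rho}.$$

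By (3.8) and Chebyshev's inequality, on all but a vanishing fraction of this mass,

$$\sum_i\log\frac{P_g(u_i)}{Q'(u_i)}\ge n\rho-(n\mu-n^{0.7})-n(\rho-\mu)-n^{0.65}-O(\ell^3).$$

The right side tends to infinity, so (2.1) gives (3.2).

If $g$ is deterministic, the factors $1-n^{-2}$ and $n^{-2}$ above disappear. Jensen's inequality then gives

$$e^\rho\Phi_g(s)\ge w_Ke^{s(\mu-n^{-0.8})}+\kappa a_K^s,$$

again without the last term if $K=0$. This proves (3.1) for $K=0$. For $K>0$, call the two terms $t_1,t_2$. A binomial probability at a point $1\le K\le n-1$ is at most $1/2$, so

$$(t_1+t_2)^n\ge2\binom nKt_1^{n-K}t_2^K\ge2-o(1)$$

uniformly in $s$. Again (3.1) holds.

*Case C: At least two rare messages.* Here $m\ge3$ and $j\le m-2$. Obtain $Q'$ from $e^{-\rho}W_g$ by discarding the contributions to rare messages that have $g(u|y)<n^{-2}$. Its total mass is at least $e^{-\rho}(1-mn^{-2})$, and exactly $e^{-\rho}$ for deterministic $g$.

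The rare messages charged by $Q'$ have total $Q'$-mass $O(\ell^3/n)$ and satisfy $P_g(u)\ge\exp(-n^{0.9})$. By (3.5) and (3.8), under the normalized $Q'$ the variable $\log(P_g/Q')$ has mean at least $c/2$ and second moment $o(n)$. Chebyshev's inequality gives (3.2), and Jensen's inequality gives (3.1).

*Step 4. A Mixed System:* Take a partition of $\mathcal Y_1$ attaining $J_{m-1}$, and use the remaining message as an *alarm*. A sensor of type $k$ raises the alarm on $\{\star,y_{k-1},y_k\}$. A sensor of type $k-1$ raises it on $\{\star,y_{k-1}\}$ and puts $y_k$ in any nonempty cell of the partition. Let $n_1=\lceil n/\ell\rceil$ sensors have type $k-1$, and let the others have type $k$.

Let $T$ be the set of sensors raising alarms. Let $\mathcal T$ consist of the sets of size less than $k$, together with the $k$-sets containing only sensors of type $k$. Under $Q$, a sensor of type $K$ raises no alarm with probability $e^{-\rho}w_K$, and its odds of an alarm are $\kappa(1+O(\ell^3/n))$. Hence

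$$\begin{aligned}Q(T\in\mathcal T)&\le(1+o(1))\frac{e^{-n\rho}}{F(k)}\Big(\frac{\kappa n}{k}\Big)^{n_1/n}\big[F(k-1)+(1-1/\ell)^kF(k)\big]\\&\le(e+o(1))\,e^{-n\rho}\Big[\frac{k}{\kappa n}+\frac1n\Big].\end{aligned} \tag{3.9}$$

It remains to bound the part of (2.1) with $T\notin\mathcal T$. Write $K_i$ for the type of sensor $i$. Such sets satisfy

$$\sigma(T):=\sum_{i\in T}1/K_i\ge1+k^{-2}.$$

Use $P\wedge Q\le P^sQ^{1-s}$ with $s=n^{-1/2}$. By (3.4) and Taylor's formula, the non-alarm messages of one sensor contribute at most $\exp(-\rho+\mu s+Cn^{-0.8})$. Its alarm contributes at most $2a_{K_i}^s$. The part in question is therefore at most

$$e^{-n\rho+n\mu s+Cn^{0.2}}\sum_{T\notin\mathcal T}C^{|T|}e^{-(n\mu s-n^{0.2})\sigma(T)}.$$

Since $|T|\le k\sigma(T)$, we have $C^{|T|}\le(2n)^{-|T|}e^{2k\ell\sigma(T)}$. Also $\sum_T(2n)^{-|T|}\le2$ and $n\mu s\ge n^{0.4}$. The last display is thus at most $\exp(-n\rho-n^{0.4}/k^2+Cn^{0.2})$. Together with (3.9), this proves (3.3). ∎

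*Proof of Theorem 1:* Apply Lemma 2 repeatedly, at sample sizes $N_1<N_2<\cdots$. Choose these to grow so fast that every positive mass has a positive limit, and the $t$th model is within $e^{-N_t^2}$ of the limiting pair in total variation.

Passing to the limit changes any error probability with $N_t$ sensors by at most $N_te^{-N_t^2}$. Hence (3.2) and (3.3) hold for the limiting pair along $(N_t)$. The inequality $\Phi_g(s)\ge e^{-\rho}$ also passes to the limit, and isolating $\star$ achieves the exponent $\rho$. ∎

## IV. BINARY QUANTIZATION: PRELIMINARIES

Let $m=2$, and let $P,Q$ be any pair with $\rho_2=\rho$. Throughout this section we consider a system with

$$\gamma/\gamma_n^\diamond\le2e\ell^2/(\kappa n). \tag{4.1}$$

After adding arbitrarily little noise to the messages, we may assume that all message probabilities are positive. Take $s$ from Lemma 1. Interchanging the hypotheses if necessary, assume $s\le1/2$. The resulting change in how ties are assigned to $A$ plays no role.

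Put $\omega=3\log\ell$ and $d_i=\rho+\log\Phi_i(s)\ge0$. By (2.2), (2.4) and (4.1),

$$e^{-n\rho}\le M(s)\le C\ell^2\gamma_n^\diamond,\qquad\sum_id_i\le\omega,\qquad I_i\le C\ell^2/n. \tag{4.2}$$

We show that such a system must resemble the one in Section III.

### A. The Tilting Parameter

**Lemma 3:** $s<n^{-0.9}$.

*Proof:* Work under $R_s$. Let $sX_i$ take the values $z_i^+\ge0$ and $-z_i^-\le0$ with probabilities $t_i^+$ and $t_i^-$. The identity $Ee^{vX_i}=\Phi_i(s+v)/\Phi_i(s)$, at $v=s,-s,1-s$, gives

$$t_i^\pm e^{z_i^\pm}\le e^\rho,\qquad z_i^-\ge\rho-d_i,\qquad z_i^+\ge s(\rho-d_i).$$

Put $\Delta_i=z_i^++z_i^-$ and $Z=s\big(\sum_iX_i+\log\frac{\pi}{1-\pi}\big)$. We have $I_i\le t_i^+t_i^-\le e^{2\rho-\Delta_i}$. Since $R_s(A)=1/2$ and $A$ is monotone in each $X_i$, (4.2) yields

$$\tfrac12E|Z|=\operatorname{Cov}(1_A,Z)=\sum_i\Delta_iI_i\le\sum_iI_i\log\frac{e^{2\rho}}{I_i}\le C\ell^3. \tag{4.3}$$

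Suppose $s\ge n^{-0.9}$. At least $n/2$ sensors have $d_i\le2\omega/n$. Each of them has $\Delta_i\ge\rho/2$ and

$$e^{-d_i}\le Ee^{\pm sX_i/20}\le e^{-s\rho/40}+C(t_i^\pm)^{19/20}.$$

Thus $t_i^\pm\ge cn^{-18/19}$ for these sensors.

Take an independent copy of all the messages, with statistic $Z'$. Let $N$ count those of the above sensors on which the two copies differ. It is a sum of independent indicators with mean at least $cn^{1/19}$. By symmetry and Khintchine's inequality,

$$2E|Z|\ge E|Z-Z'|\ge cE\sqrt N\ge cn^{1/38}.$$

This contradicts (4.3). ∎

### B. A Classification of Sensors

Label the messages so that $a_i:=P_i(1)\le Q_i(1)=:1-b_i$, and call message 1 an alarm. Let $B$ be the set of sensors with $a_i>\exp(-n^{0.8})$, and let $V$ be its complement. Since $\Phi_i(s)\ge a_i^s$, Lemma 3 gives $d_i\ge\rho/2$ on $B$. Hence $|B|\le2\omega/\rho$.

Put $G=\gamma_n^\diamond/(1-\pi)$, so that $\log G=-n\rho+O(\omega)$. The *type* $K_i$ of $i\in V$ is the largest integer $K\ge0$ with

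$$\binom nKa_i^K\ge G/\ell. \tag{4.4}$$

The left side decreases in $K$, and $K_i\le Cn^{0.2}$.

Consider $n$ copies of sensor $i$, with $H_1$ declared when there are more than $K_i$ alarms. This system has false-alarm probability below $G/\ell$ and error probability at least $\gamma_n^\diamond$. Therefore

$$\Pr\{\operatorname{Bin}(n,1-b_i)\le K_i\}\ge(1-C/\ell)G. \tag{4.5}$$

Define $\beta_i=[(1-\ell^{-1/2})G/F(K_i)]^{1/n}$. Then

$$(1-\beta_i)/\beta_i=\kappa(1+O(\ell n^{-0.8})). \tag{4.6}$$

With $\beta_i$ in place of $b_i$, the probability in (4.5) is at most $(1+O(n^{-1/2}))\beta_i^nF(K_i)$, which is smaller than the right side of (4.5). Hence $b_i\ge\beta_i$.

For $i\in V$, we now replace $b_i$ by $\beta_i$ and keep $a_i$. The old message can be simulated from the new one by substituting an independent Bernoulli$(a_i)$ bit with a suitable probability. The replacement therefore increases neither $\gamma$ nor $\Phi_i(s)$.

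### C. Two Counting Bounds

Let $f=\log F$, interpolated linearly between integers. It is concave, and its slope on $[0,n^{0.3}]$ lies between $\ell/2$ and $2\ell$. Let $\bar f$ be the average of $f(K_i)$ over $V$.

For $T\subset V$, put $\sigma(T)=\sum_{i\in T}1/K_i$, with $1/0=\infty$. Call $T$ *light* if $\sigma(T)\le1-n^{-0.15}$. Among the $r$-subsets of $V$, let $p_r$ be the fraction that are light, and let $p_r'$ be the fraction whose members all have type at least $r$.

**Lemma 4:** For integers $0\le r\le2n^{0.1}$,

$$\gamma/\gamma_n^\diamond\ge(1-o(1))\,p_r\,e^{f(r)-\bar f}, \tag{4.7}$$

$$\gamma/\gamma_n^\diamond\ge\ell^{-C}p_r'\,\big(1\wedge e^{f(r)-\bar f}\big). \tag{4.8}$$

*Proof:* Let $P[T]$ and $Q[T]$ be the probabilities that the alarm set within $V$ is a given $r$-set $T$. By (4.6) and the definition of $\beta_i$,

$$(1-o(1))\kappa^rGe^{-\bar f}\le Q[T]\le\exp(-n\rho+Cn^{0.1}).$$

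Also $P[T]\ge\frac12\prod_{i\in T}a_i$ and $\binom{|V|}r\kappa^r=(1-o(1))F(r)$.

If $T$ is light, (4.4) gives

$$P[T]\ge\tfrac12n^{-r}(G/\ell)^{\sigma(T)}\ge\exp(-n\rho+cn^{0.85}).$$

The sensors in $B$ multiply the likelihood ratio by at least $\exp(-|B|n^{0.8})$. The fusion center thus accepts $H_0$ whatever they send. Summing $(1-\pi)Q[T]$ over light sets proves (4.7).

If all types in $T$ are at least $r$, then (4.4) gives $P[T]\ge G/(2\ell\binom nr)$. As in [2, Lemma 7],

$$\gamma\ge\pi_0\prod_{i\in B}(a_i+b_i)\sum_T\big(P[T]\wedge Q[T]\big).$$

By Cauchy–Schwarz, $a_i+b_i\ge\Phi_i(1/2)^2/2\ge e^{-2\rho}/2$ on $B$. The product is therefore at least $\ell^{-C}$, and (4.8) follows. ∎

### D. Concentration of the Types

**Lemma 5:** There is an $x\in(0,n^{0.1}]$ with the following property. If $V_0=\{i\in V:K_i<x(1-10/\ell)\}$ and $V_1=V\setminus V_0$, then

$$\sum_{i\in V_0}(x-K_i)\le\frac{Cn\omega}{\ell},\qquad\sum_{i\in V_1}\frac{(K_i-x)^2}{K_i}\le\frac{Cn\omega}{\ell^2}. \tag{4.9}$$

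*Proof:* Put $y=sn\rho\le\rho n^{0.1}$ and

$$\psi(K)=y-f(K)+\big(\kappa ne^{-y/K}\wedge n^{0.3}\big),$$

where the last term is zero for $K=0$. For $i\in V$,

$$\Phi_i(s)\ge\beta_i^{1-s}(1-a_i)^s\Big[1+\Big(\frac{1-\beta_i}{\beta_i}\Big)^{1-s}a_i^s\Big].$$

By (4.4), $a_i^s\ge(1-O(s\ell))e^{-y/K_i}$. Using (4.6) and Lemma 3, we obtain

$$n\log\Phi_i(s)\ge\log G+\psi(K_i)-o(1).$$

On $B$ we have $n\log\Phi_i(s)\ge-n\rho\ge\log G-C$. By (4.2), the average of $\psi(K_i)$ over $V$ is therefore at most $\omega$.

Let $h(t)=t\log(\kappa n/t)$, with $h(0)=0$. We have $h'\ge\ell/2$ on $(0,n^{0.3}]$, and $f(K)\le h(K)+K$. Define $x\in(0,n^{0.1}]$ by $h(x)=y$. For a type $K$ occurring in $V_0$,

$$\psi(K)\ge\ell(x-K)/2-K\ge0.4\,\ell(x-K).$$

For a type $K$ occurring in $V_1$, we claim that $\psi(K)\ge c\ell^2(K-x)^2/K$. If the cap $n^{0.3}$ is active, this follows from $\psi(K)\ge n^{0.3}/2$. Otherwise,

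$$\psi(K)\ge K(e^v-1-v),\qquad v=(h(K)-y)/K.$$

Here $v$ has the same sign as $v_0=\ell(K-x)/(2K)$, and $|v|\ge|v_0|$. Since $v_0\ge-6$, we get $e^v-1-v\ge cv_0^2$, which proves the claim. Summing the two lower bounds on $\psi$ gives (4.9). ∎

## V. BINARY QUANTIZATION: MAIN RESULT

**Theorem 2:** Let $m=2$, $0<\rho<\infty$ and $\pi\in(0,1)$. As $n\to\infty$,

$$\inf_{(P,Q):\ \rho_2=\rho}\ \frac{\gamma_n^*}{\gamma_n^\diamond}=\frac{e+o(1)}{e^\rho-1}\cdot\frac{\log^2n}{n}.$$

The pair of Theorem 1 attains this asymptotic value along a subsequence.

*Proof:* Lemma 2 and Theorem 1 give the upper bounds. For the lower bound, it suffices to consider systems satisfying (4.1). Take $x,V_0,V_1$ from Lemma 5.

*Step 1. Small Types:* Suppose $x\le\ell$, and let $\delta$ be the average of $|K_i-x|$ over $V$. By (4.9) and Cauchy–Schwarz,

$$\delta\le C\omega/\ell+C\sqrt{(x+\delta)\omega}/\ell,$$

so $\delta=o(1)$. If $r$ is an integer nearest to $x$, the average of $|K_i-r|$ is at most $2\delta$. Thus $p_r'\ge(1-o(1))^r=n^{-o(1)}$ and $\bar f\le f(r)+o(\ell)$. Now (4.8) contradicts (4.1). Hence $x>\ell$.

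*Step 2. Removal of $V_0$:* Write $\langle\cdot\rangle$ for averages over $V_1$, and put $\tau=\langle K\rangle$. By (4.9), $\langle(K-x)^2/K\rangle\le\chi$, where $\chi=C\omega/\ell^2$. Jensen's inequality gives $(\tau-x)^2/\tau\le\chi$. It follows that $|\tau-x|=o(x/\ell)$ and $\langle(K-\tau)^2/K\rangle\le5\chi$. The identity

$$\frac1K=\frac1\tau-\frac{K-\tau}{\tau^2}+\frac{(K-\tau)^2}{\tau^2K}$$

and the bound $K\ge(1-o(1))\tau$ on $V_1$ then give

$$\langle1/K\rangle\le1/\tau+5\chi/\tau^2,\qquad\langle(1/K-1/\tau)^2\rangle\le C\chi/\tau^3. \tag{5.1}$$

Let $\theta=|V_0|/|V|$. By (4.9), $\theta\le C\omega/x=o(1)$. The mean type over $V$ is at most $\tau-9\theta x/\ell$, so concavity gives $\bar f\le f(\tau)-4\theta x$.

For $r\le\tau+1$, the fraction of $r$-subsets of $V$ that lie in $V_1$ is at least $(1-o(1))e^{-2\theta x}\ge\ell^{-C}$. Consequently, for such $r$, (4.7) and (4.8) remain true with $\bar f$ replaced by $f(\tau)$ and with $p_r,p_r'$ computed within $V_1$. We use them in this form.

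*Step 3. Sets of $r-1$ Alarms:* Let $r$ be an integer nearest to $\tau$, and put $\eta=r-\tau\in[-\frac12,\frac12]$. By concavity,

$$f(\tau)\le f(r)-\eta\log(\kappa n/r). \tag{5.2}$$

Let $T$ be a uniform $(r-1)$-subset of $V_1$. By (5.1), $\sigma(T)$ has mean at most $1-1/(3\tau)$. Its variance is at most $C\chi/\tau^2$, since sampling without replacement does not increase the variance of a sum. As $n^{-0.15}=o(1/\tau)$, Chebyshev's inequality gives $p_{r-1}=1-o(1)$. Therefore (4.7) and (5.2) yield

$$\frac{\gamma}{\gamma_n^\diamond}\ge(1-o(1))\Big(\frac r{\kappa n}\Big)^{1-\eta}. \tag{5.3}$$

*Step 4. Sets of $r$ Alarms:* Put $\xi_i=r^2(1/K_i-1/r)$. By (5.1),

$$\langle\xi\rangle\le\eta r/\tau+6\chi. \tag{5.4}$$

We use the following observation twice. If $\xi$ has average at most $-\ell^{-2}$ over $V_2\subset V_1$, then a uniform $r$-subset of $V_2$ has $E\sigma(T)\le1-1/(r\ell^2)$. By Markov's inequality, it is light with probability at least $1/(2r\ell^2)$.

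If $\eta\le-1/\ell$, the observation applies to $V_2=V_1$. Then (4.7) and (5.2) give $\gamma/\gamma_n^\diamond\ge n^{-0.62}$, contrary to (4.1). Thus $\eta>-1/\ell$, and so $f(r)-f(\tau)\ge-1$.

If $r\ge e^2\ell^2$, then (5.3) already gives

$$\gamma/\gamma_n^\diamond\ge(1-o(1))\,r/(e\kappa n)\ge(e-o(1))\,\ell^2/(\kappa n),$$

as required. We may therefore assume $r<e^2\ell^2$.

Comparing (5.3) with (4.1) shows that $\eta=o(1)$. Put

$$\zeta=(\eta\vee0)\,r/\tau+\ell^{-3/2},$$

and form $V_2$ by deleting from $V_1$ the $\lceil\zeta|V_1|\rceil$ sensors of lowest type. A uniform $r$-subset of $V_1$ lies in $V_2$ with probability at least $\frac12\exp\{-(1+o(1))\zeta r\}$.

If all types in $V_2$ are at least $r$, apply (4.8). Otherwise every deleted sensor has $K_i\le r-1$, and hence $\xi_i\ge1$. By (5.4), the average of $\xi$ over $V_2$ is then at most $6\chi-\ell^{-3/2}\le-\ell^{-2}$, so the observation and (4.7) apply. In both cases,

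$$\gamma/\gamma_n^\diamond\ge\ell^{-C}\exp\{-(1+o(1))\zeta r\}. \tag{5.5}$$

*Step 5. Conclusion:* By (4.1) and (5.5), $\zeta r\ge(1-o(1))\ell$. Since $r\ell^{-3/2}=o(\ell)$, this means $\eta\ge(1-o(1))\ell/r$. Substitution in (5.3) gives

$$\frac{\gamma}{\gamma_n^\diamond}\ge\frac{1-o(1)}{\kappa n}\;r\exp\Big\{(1-o(1))\frac{\ell^2}{r}\Big\}\ge(e-o(1))\frac{\ell^2}{\kappa n},$$

because $re^{t/r}\ge et$ for all $r,t>0$. All error terms depend only on $\rho$ and $\pi$, so the bound is uniform over the pairs considered. ∎

## VI. CONCLUDING REMARKS

Both theorems also hold if $\gamma_n^\diamond$ is defined using deterministic quantizers only, as in the Bayes analysis of [2]. This restriction preserves (3.2), and it changes neither $\gamma_n^*$ nor $\rho_m$. The converse compares $\gamma_n^\diamond$ only with the Chernoff bound and with copies of the given system's own sensors.

The construction also limits what can be said under mutual absolute continuity. In a model from Lemma 2, replace $P$ by $(1-\epsilon)P+\epsilon Q$. The new pair is mutually absolutely continuous, and its exponent is at most $\rho$. As $\epsilon\to0$, the exponent tends to $\rho$ and the ratio at the given $n$ converges to its original value. Hence no positive constant bounds the ratio from below for all $n$ and all mutually absolutely continuous pairs with exponent in $[\rho/2,\rho]$.

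Two questions are not settled here. For $m\ge3$, a factor of order $\log^2n$ separates Theorem 1 from (2.5). We also do not know whether the ratio for a fixed pair can tend to zero along the full sequence of sample sizes.

## APPENDIX

*Proof of Proposition 1:* We use the Berry–Esseen theorem [8, Sec. XVI.5]. For an independent sum with bounded third absolute moments and variance of order $n$, it approximates the distribution function by the normal one with uniform error $O(n^{-1/2})$.

Write $\rho=\rho_m$. The unquantized function $\Phi$ has limits at least $1-q>e^{-\rho}$ at both endpoints, and $\Phi_g\ge\Phi$. So there are $s_0,\epsilon>0$ such that $\Phi_g(s)\ge e^{-\rho+2\epsilon}$ for all $g$ and all $s\notin(s_0,1-s_0)$.

For $s\in[s_0,1-s_0]$, the tilted law of $X_g=\log(P_g/Q_g)$ satisfies $Ee^{vX_g}\le e^\rho$ whenever $0\le s+v\le1$. Its third absolute moments are therefore uniformly bounded.

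If moreover $\Phi_g(s)\le e^{-\rho+\epsilon}$, its variance is bounded away from zero. Otherwise $X_g$ would converge in probability to a constant along some sequence of pairs $(g,s)$. By uniform integrability, $\log\Phi_g$ would converge to an affine function on $[s_0,1-s_0]$. This is impossible, because the value at $s$ is at least $\epsilon$ below both end values.

Choose $g,s$ with $\Phi_g(s)\le e^{-\rho+1/n}$, and let $S=\sum_iX_i$ in the corresponding identical system. Every unit interval has tilted probability $O(n^{-1/2})$ for $S$. Hence

$$\gamma_n^\diamond\le\Phi_g(s)^n\,Ee^{-s_0|S|}\le Ce^{-n\rho}/\sqrt n.$$

Conversely, consider a system with $\gamma\le2e^{-n\rho}$. We may assume that its message probabilities are positive. Take $s$ from Lemma 1. Since $M(s)\le Cne^{-n\rho}$, at least half the sensors have $\Phi_i(s)\le e^{-\rho+\epsilon}$. Thus $s\in(s_0,1-s_0)$, and the tilted variance of $S$ is of order $n$.

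The threshold $t=\log((1-\pi)/\pi)$ satisfies $R_s(S\ge t)=1/2$. By Berry–Esseen, $R_s(t\le S\le t+C)\ge n^{-1/2}$ for a large enough $C$. Therefore

$$\gamma\ge(1-\pi)Q(A)\ge cM(s)/\sqrt n\ge ce^{-n\rho}/\sqrt n,$$

which proves (1.1). ∎
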